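# NECESSARY AND SUFFICIENT CONDITIONS IN THE SEQUENTIAL COMPOUND DECISION PROBLEM

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** A statistician meets the same decision problem repeatedly. This component problem consists of a family $\{P_\theta \mid \theta\in\Omega\}$ on a sample space $\mathfrak X$, an action space $\mathcal A$ and a loss $L$. Throughout we assume

(A1) each $P_\theta$ has a density $p_\theta$ with respect to a $\sigma$-finite measure $\mu$; $\mathcal A$ is a compact metric space; $0\le L\le1$; and each $L(\theta,\cdot)$ is continuous.

Nothing is assumed about $\Omega$ or about the way $P_\theta$ depends on $\theta$. A rule $d$ is a Markov kernel from $\mathfrak X$ to $\mathcal A$, with risk

$$R(\theta,d)=\int L(\theta,d(x))P_\theta(dx),\qquad L(\theta,d(x))=\int L(\theta,a)\,d(x,da).$$

By a prior we mean a probability with finite support. For a prior $G$ we write $P_G$, $p_G$ and $R(G,d)$ for the $G$-averages, and $R(G)=\inf_dR(G,d)$ for the Bayes envelope, which is concave.

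At stage $i$ one observes $X_i\sim P_{\theta_i}$. The observations are independent and the sequence $\boldsymbol\theta=(\theta_1,\theta_2,\dots)$ is arbitrary. A sequential compound procedure $\boldsymbol\varphi$ bases the $i$th action on $X_1,\dots,X_i$. Let $R_n(\boldsymbol\theta,\boldsymbol\varphi)$ be its average risk over $n$ stages and $G_n$ the empirical distribution of $\theta_1,\dots,\theta_n$. The modified regret and its minimax value are

$$D_n(\boldsymbol\theta,\boldsymbol\varphi)=R_n(\boldsymbol\theta,\boldsymbol\varphi)-R(G_n),\qquad s_n=\inf_{\boldsymbol\varphi}\sup_{\boldsymbol\theta}D_n(\boldsymbol\theta,\boldsymbol\varphi).$$

We call the sequence problem *solvable* if some $\boldsymbol\varphi$ has $\limsup D_n(\boldsymbol\theta,\boldsymbol\varphi)\le0$ for every $\boldsymbol\theta$. Our purpose is to determine when this is so.

Three easier problems give necessary conditions. In the *set* problem of Robbins (1951), every action may depend on all of $X_1,\dots,X_n$; call its minimax regret $c_n$. In the *repeated game* of Hannan (1957), the past parameters are disclosed, so that $X_i$ is treated by a rule $d_i(\theta_1,\dots,\theta_{i-1})$; call its minimax regret $f_n$. In the *empirical Bayes* problem of Robbins (1956), a rule $\hat d$ is chosen from $n$ independent observations with law $P_G$, and the minimax regret is

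$$e_n=\inf_{\hat d}\sup_G\{ER(G,\hat d)-R(G)\}.$$

These quantities are non-negative, and

$$e_n\le c_n\le s_n,\qquad f_n\le s_n. \tag{1.1}$$

For the first inequality, draw the $\theta_i$ independently from $G$, use $ER(G_n)\le R(G)$, and select a stage at random. For the last, integrate out the past observations.

Solvability has mostly been established one class of problems at a time. Van Ryzin (1966) treats finite $\Omega$ and $\mathcal A$, Gilliland (1968) discrete exponential families, Susarla (1974) normal means, and Datta (1991) compact exponential families. Gilliland's paper brings together both of the necessary conditions that concern us. His (1.7) derives empirical Bayes convergence from sequential compound convergence. His Theorem 2.1 solves the repeated game under squared error loss when the envelope $\sup_\theta p_\theta$ is integrable. We prove converses to both statements.

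The main result, Theorem 2.2, is that *under* (A1) *alone, the sequence problem is solvable if and only if $e_n\to0$ and $f_n\to0$.* It rests on the inequality

$$s_n\le e_m+2f_k+9m(k^k/n)^{1/2}\qquad(m,n\ge1,\ k\ge2), \tag{1.2}$$

in which no constant depends on the component problem.

Section 3 concerns losses that are equicontinuous in the action. This covers testing, classification and the usual estimation of bounded parameters. For such losses an approximate form of Gilliland's envelope condition is necessary and sufficient for $f_n\to0$, and it follows from $e_n\to0$. Hence, *for every dominated family, the uniform empirical Bayes, set and sequence problems are solvable together or not at all* (Theorem 3.1).

The exponential cost in (1.2) is real. We construct a problem in which $e_n$, $c_n$ and $f_n$ are all $O((n^{-1}\log n)^{1/2})$, while $s_n$ is at least a constant times $(\log n)^{-1/2}$ (Theorem 3.3). In that problem (1.2) is sharp up to a factor $(\log\log n)^{1/2}$. With finitely many actions, or with squared error loss, polynomial rates always carry over to the sequence problem (Theorem 3.2).

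We know of no earlier characterization in this generality. Polyanskiy and Wu (2021) use the direction (1.1) to obtain lower bounds for compound regret. Rustichini (1999) determines what is attainable in finite games with imperfect observation. For infinite games, Ben-David, Pál and Shalev-Shwartz (2009) and Raman, Subedi and Tewari (2023) characterize learnability with disclosed outcomes, which bears on the condition $f_n\to0$. With noisy observations, Cesa-Bianchi, Shalev-Shwartz and Shamir (2010) treat linear and kernel predictors. Wu, Grama and Szpankowski (2023) treat classification with noisy labels when the true classifier belongs to a given class. Sources of particular devices are named where they are used.

Square brackets denote indicators, and $\mu(h)=\int h\,d\mu$.

**2. General bounded loss.** Given a prior $\Pi$ on $\Omega^n$, let $\mathcal F_i=\sigma(X_1,\dots,X_i)$. Let $\pi_i$ be the conditional law of $\theta_i$ given $\mathcal F_{i-1}$, and $\pi_i'$ its conditional law given $\theta_1,\dots,\theta_{i-1}$. The first lemma is standard duality; for repeated games see Abernethy, Agarwal, Bartlett and Rakhlin (2009).

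LEMMA 2.1. *The infima defining $s_n$, $f_n$ and $e_n$ are attained, and*

$$s_n=\sup_\Pi E\Big\{n^{-1}\sum_{i=1}^nR(\pi_i)-R(G_n)\Big\},\qquad f_n=\sup_\Pi E\Big\{n^{-1}\sum_{i=1}^nR(\pi_i')-R(G_n)\Big\}.$$

PROOF. The Markov kernels from a $\sigma$-finite measure space to a compact metric space form a compact convex set in the weak topology generated by test functions $g(x)h(a)$, with $g$ integrable and $h$ continuous (Le Cam (1955)). Each class of procedures is a product of such sets, and each risk is continuous and affine on it. Thus the infima are attained. The minimax theorem for a bi-affine function that is continuous in a variable ranging over a compact convex set (Fan (1953)) permits the interchange of $\inf$ and $\sup_\Pi$. For fixed $\Pi$, the least expected loss at stage $i$ is $ER(\pi_i)$ in the sequence problem and $ER(\pi_i')$ in the game. ∎

LEMMA 2.2. *Let $\mathcal H_0\subset\dots\subset\mathcal H_k$ be $\sigma$-fields. Let $\sigma_j$ be an $\mathcal H_j$-measurable random prior on a fixed finite subset of $\Omega$, and put $\bar\sigma=k^{-1}\sum_1^k\sigma_j$. Then*

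$$k^{-1}\sum_{j=1}^kER\big(E(\sigma_j\mid\mathcal H_{j-1})\big)\le ER(\bar\sigma)+f_k.$$

PROOF. Given $\mathcal H_k$, draw parameters independently from $\sigma_1,\dots,\sigma_k$, and play a minimax strategy $(d_j)$ of the repeated game against them. The expected loss at stage $j$ is

$$E\sum_{z_1,\dots,z_{j-1}}\sigma_1(z_1)\cdots\sigma_{j-1}(z_{j-1})\,R\big(\sigma_j,d_j(z_1,\dots,z_{j-1})\big).$$

Conditioning on $\mathcal H_{j-1}$ shows that this is at least $ER(E(\sigma_j\mid\mathcal H_{j-1}))$. By concavity, the expected envelope at the empirical distribution of the draws is at most $ER(\bar\sigma)$. ∎

LEMMA 2.3. *Let $J$ be a finite nonempty set of stages and $G_J$ the empirical distribution of $(\theta_i,\ i\in J)$. For each $m$ there is a rule $\hat d_J$, chosen from $(X_i,\ i\in J)$, such that for all $\boldsymbol\theta$*

$$ER(G_J,\hat d_J)\le R(G_J)+e_m+m^2/(2|J|).$$

PROOF. Draw $m$ stages from $J$ with replacement and give their observations to a minimax empirical Bayes procedure. Average the resulting rule over the draws. If each repetition of a stage were given a fresh observation, the sample would be independent with law $P_{G_J}$. A repetition occurs with probability at most $m^2/(2|J|)$. ∎

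One would like to solve the sequence problem by playing the repeated game against posterior distributions of past parameters. The obstacle is that later observations can change what is known about earlier parameters. Posteriors formed at different times therefore need not share a good rule, even when the true parameters do.

They do share one if there is a single time that comes after all the stages described and no later than any of the times at which the posteriors are formed. We arrange this along a chain of nested intervals. A second repeated game, played down the chain, then transfers the conclusion from nested intervals to consecutive ones.

THEOREM 2.1. *Under* (A1), *inequality* (1.2) *holds.*

PROOF. Put $\rho=m(k^k/n)^{1/2}$. Since $s_n\le1$, we may suppose $\rho<1/9$. Let $b=\lceil m^2/\rho\rceil$ and define

$$h_k=b,\qquad h_{j-1}=b+kh_j\quad(1\le j\le k).$$

Then $h_0\le2bk^k\le4\rho n<n$.

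Fix a prior $\Pi$ on $\Omega^n$. Let $\nu_t$ be the empirical distribution of $\theta_{t+1},\dots,\theta_{t+b}$. For nonrandom $t$ and $u$ put $\nu_{t|u}=E(\nu_t\mid\mathcal F_u)$. Random subscripts will mean substitution in this array.

Take $T_0$ uniform on $\{0,\dots,n-h_0\}$ and $U_1,\dots,U_k$ uniform on $\{0,\dots,k-1\}$. These are to be independent of one another and of the parameters and observations. Put $T_j=T_{j-1}+b+U_jh_j$. The windows $J_j=\{T_j+1,\dots,T_j+b\}$, $1\le j\le k$, are disjoint. Since $T_j$ is increasing and $T_j+h_j$ is non-increasing in $j$,

$$T_j+b\le T_k+b\le T_j+h_j\le T_0+h_0\le n. \tag{2.1}$$

Let $J=\bigcup_1^k J_j$. A uniformly chosen member of $J$ is $T_0$ plus an independent variable with values in $\{1,\dots,h_0\}$. Its law is therefore within $h_0/n$ in total variation of the uniform law on $\{1,\dots,n\}$. For any constants $w_i\in[0,1]$ it follows that

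$$\Big|E\,|J|^{-1}\sum_{i\in J}w_i-n^{-1}\sum_{i=1}^nw_i\Big|\le4\rho. \tag{2.2}$$

Concavity gives $b^{-1}\sum_{i=t+1}^{t+b}ER(\pi_i)\le ER(\nu_{t|t})$. Hence (2.2), with $w_i=ER(\pi_i)$, yields

$$n^{-1}\sum_{i=1}^nER(\pi_i)\le k^{-1}\sum_{j=1}^kER(\nu_{T_j|T_j})+4\rho. \tag{2.3}$$

The first game is played along consecutive intervals. Fix $j$ and the value of $T_{j-1}$. Put $t_u=T_{j-1}+b+uh_j$ for $0\le u\le k$, so that $T_j$ is uniform on $t_0,\dots,t_{k-1}$. The prior $\nu_{t_{u-1}|t_u}$ is $\mathcal F_{t_u}$-measurable, and its conditional mean given $\mathcal F_{t_{u-1}}$ is $\nu_{t_{u-1}|t_{u-1}}$. Apply Lemma 2.2 and average over $T_{j-1}$ to obtain

$$ER(\nu_{T_j|T_j})\le ER(\tau_j)+f_k,\qquad \tau_j=k^{-1}\sum_{u=1}^k\nu_{t_{u-1}|t_u}. \tag{2.4}$$

The second game is played down the chain, with all the observations disclosed at the outset. Put

$$\mathcal H_j=\sigma(X_1,\dots,X_n,T_0,U_1,\dots,U_j),\qquad\sigma_j=\nu_{T_j|T_j+h_j}.$$

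Then $\sigma_j$ is $\mathcal H_j$-measurable, and averaging over $U_j$ gives $E(\sigma_j\mid\mathcal H_{j-1})=\tau_j$. By Lemma 2.2,

$$k^{-1}\sum_{j=1}^kER(\tau_j)\le ER(\bar\sigma)+f_k. \tag{2.5}$$

Now fix $T_0,\dots,T_k$. By (2.1) the rule $\hat d_J$ of Lemma 2.3 is measurable with respect to every one of the fields $\mathcal F_{T_j+h_j}$. Thus $ER(\sigma_j,\hat d_J)=ER(\nu_{T_j},\hat d_J)$ for all $j$, and

$$ER(\bar\sigma)\le ER(\bar\sigma,\hat d_J)=ER(G_J,\hat d_J)\le ER(G_J)+e_m+\rho. \tag{2.6}$$

This remains true after averaging over the $T_j$.

Finally, fix $\boldsymbol\theta$, let $\psi_n$ be Bayes versus $G_n$, and use (2.2) with $w_i=R(\theta_i,\psi_n)$. Averaging over $\Pi$ gives $ER(G_J)\le ER(G_n)+4\rho$. Together with (2.3)–(2.6), this yields

$$n^{-1}\sum_{i=1}^nER(\pi_i)-ER(G_n)\le e_m+2f_k+9\rho.$$

Lemma 2.1 completes the proof. ∎

THEOREM 2.2. *Under* (A1) *the following are equivalent.*

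(a) *The sequence problem is solvable.*

(b) $s_n\to0$.

(c) $e_n\to0$ *and* $f_n\to0$.

(d) *There is a single procedure with $\sup_{\boldsymbol\theta}D_n\to0$ whose risk at stage $n$, when the $\theta_i$ are independent with law $G$, converges to $R(G)$ uniformly in $G$.*

PROOF. By (1.1), (b) implies (c). For the converse, let $n\to\infty$ in (1.2) and then let $m,k\to\infty$. Clearly (d) implies (a).

Suppose (b) fails. By Lemma 2.1 there are $\epsilon>0$, integers $n_j$ with $n_1+\dots+n_{j-1}=o(n_j)$, and priors $\Pi_j$ on $\Omega^{n_j}$ under which every procedure has expected regret at least $\epsilon$. Form $\boldsymbol\theta$ from independent segments with laws $\Pi_j$, and put $N_j=n_1+\dots+n_j$. Earlier observations carry no information about the $j$th segment. Moreover, $N_jR(G_{N_j})$ exceeds $n_j$ times the envelope for that segment by at most $N_{j-1}$. So every procedure has

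$$ED_{N_j}\ge(n_j\epsilon-N_{j-1})/N_j\to\epsilon.$$

Since $D_n\le1$, Fatou's lemma gives $E\limsup D_n\ge\epsilon$, and (a) fails.

Suppose (b) holds, and let $\boldsymbol\varphi^{(j)}$ attain $s_j$. For each $j$, partition the integers into intervals of length $j$ with a uniformly random offset. At a stage $i$ with $j^3\le i<(j+1)^3$, act as $\boldsymbol\varphi^{(j)}$ would if started at the beginning of the interval containing $i$.

All but $O(n^{2/3})$ of the first $n$ stages belong to complete runs. The total risk of a complete run of length $j$ exceeds that of $\psi_n$ on the same stages by at most $js_j$. Therefore

$$\sup_{\boldsymbol\theta}D_n\le n^{-1}\sum_{i=1}^ns_{\lfloor i^{1/3}\rfloor}+O(n^{-1/3})\to0.$$

The position of stage $i$ in its interval is uniform. With independent parameters of law $G$, its risk is consequently $ER_j(\boldsymbol\theta,\boldsymbol\varphi^{(j)})$, which lies between $R(G)$ and $R(G)+s_j$. This proves (d). ∎

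Gilliland (1968) points out that an argument of Samuel (1965), intended to give empirical Bayes convergence stage by stage, gives only Cesàro convergence. Part (d) shows that the stronger conclusion can always be had by modifying the procedure.

**3. Equicontinuous loss and integrable envelopes.**

3.1. *Introduction.* We now consider the assumption

(A2) the functions $L(\theta,\cdot)$, $\theta\in\Omega$, are equicontinuous.

It holds when $\mathcal A$ is finite. It also holds when a bounded Euclidean parameter is estimated under a jointly continuous loss. It places no restriction on the distributions.

Subtracting $\min_aL(\theta,a)$ from the loss changes no regret, so in Sections 3.1 and 3.2 we suppose this minimum is zero. For an integrable function $M\ge0$ define the truncated risks

$$R^M(\theta,d)=\mu\big(L(\theta,d)(p_\theta\wedge M)\big),\qquad R^M(G)=\inf_dR^M(G,d),$$

and put

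$$\eta(\Lambda)=\inf_{\mu(M)\le\Lambda}\ \sup_G\{R(G)-R^M(G)\}.$$

The function $\eta$ is non-increasing. Gilliland's envelope condition makes $\eta(\Lambda)=0$ for large $\Lambda$. Its approximate form is the condition $\eta(\Lambda)\to0$. We also need

$$\gamma_n=\sup_G\{R(G)-ER(G_n)\},$$

where the $\theta_i$ are independent with law $G$. Bayes rules are found by pointwise minimization, so that

$$R(G)=\mu(r_G),\qquad r_G(x)=\min_a\int L(\theta,a)p_\theta(x)G(d\theta)\le p_G(x).$$

The same formula holds for $R^M$ with truncated densities.

3.2. *Bounds for the minimax regrets.*

PROPOSITION 3.1. *Under* (A1), $\gamma_n\le f_n$ *and* $\gamma_n\le e_m+m/n$.

PROOF. The first bound is Lemma 2.1 with $\Pi=G^n$. For the second, draw $\theta_1,\dots,\theta_n$ independently from $G$. Select $m$ of them with replacement and take a fresh observation for each selection. A minimax empirical Bayes rule based on these observations has $ER(G_n,\hat d)\le ER(G_n)+e_m$. Given the selected indices, $\hat d$ is independent of at least $n-m$ of the $\theta_i$. Hence $ER(G_n,\hat d)\ge R(G)-m/n$. ∎

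The construction of an envelope uses the following lemma. Fix $m$ and write $\kappa=\gamma_m+1/m$.

LEMMA 3.1. *Let $(\theta,B)$ be a random pair with finitely many values, where $\theta$ has law $G$ and $B$ is a measurable set with $P_G(B)\le m^{-2}$. Then for every rule $d$,*

$$R(G)\le\kappa+E\int_{B^c}L(\theta,d(x))P_\theta(dx).$$

PROOF. Take $m$ independent copies $(\theta_i,B_i)$. Consider the rule that follows $d$ outside $\bigcup B_i$, and on $B_i\setminus\bigcup_{j<i}B_j$ takes an action with zero loss at $\theta_i$. Its risk at $\theta_i$ is at most

$$\int_{B_i^c}L(\theta_i,d(x))P_{\theta_i}(dx)+\sum_{j\ne i}P_{\theta_i}(B_j).$$

By independence, the last sum has expectation at most $1/m$. Averaging over $i$ bounds $ER(G_m)$, and $R(G)\le ER(G_m)+\gamma_m$. ∎

PROPOSITION 3.2. *Under* (A1), $\eta(m^5)\le2\gamma_m+4/m$.

PROOF. Let $N\ge0$ be integrable. Apply Lemma 3.1 with $B=\{p_\theta>m^2p_G\}$. Choose $d$ to be Bayes versus $G$ on $\{p_G>N\}$, and Bayes for the densities truncated at $m^2N$ elsewhere. On $B^c\cap\{p_G\le N\}$ the truncation has no effect. Thus

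$$R(G)-R^{m^2N}(G)\le\kappa+\mu(r_G[p_G>N]). \tag{3.1}$$

Let $T=m^3$ and $\epsilon>0$. Choose priors $H_1,\dots,H_T$ in succession so that, with $p_t=p_{H_t}$ and $N_t=\sum_{u<t}p_u$,

$$R(H_t)-R^{m^2N_t}(H_t)\ge\eta(m^5)-\epsilon. \tag{3.2}$$

This is possible because $\mu(m^2N_t)\le m^5$. Let $H$ be the average of the $H_t$, and put $B_t=\{p_t>m^2p_H\}$. Then $P_H(B_t)\le m^{-2}$.

Apply Lemma 3.1 again, with $t$ uniform, $\theta$ drawn from $H_t$, $B=B_t$, and $d$ Bayes versus $H$. Since $R(H)=E\int L(\theta,d)\,dP_\theta$, we obtain

$$T^{-1}\sum_t\int_{B_t}r_{H_t}\,d\mu\le E\int_BL(\theta,d)\,dP_\theta\le\kappa. \tag{3.3}$$

Also, at each $x$,

$$\sum_tp_t\,[N_t<p_t\le m^2p_H]\le2m^2p_H. \tag{3.4}$$

Indeed, if $t$ is the last index that contributes, the sum is at most $N_t+p_t\le2p_t$.

Since $r_{H_t}\le p_t$, (3.3) and (3.4) give

$$T^{-1}\sum_t\mu(r_{H_t}[p_t>N_t])\le\kappa+2m^2/T.$$

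With (3.1) and (3.2), this yields $\eta(m^5)-\epsilon\le2\kappa+2/m$. ∎

Under (A2), for each $\delta>0$ there is a finite set of $Q(\delta)$ actions such that every action is within $\delta$ of one of them in the distance $\sup_\theta|L(\theta,a)-L(\theta,a')|$.

PROPOSITION 3.3. *Under* (A1) *and* (A2),

$$f_n\le\eta(\Lambda)+\delta+\Lambda\{2n^{-1}\log Q(\delta)\}^{1/2}.$$

PROOF. Fix $M$ with $\mu(M)\le\Lambda$ and a prior $\Pi$. Put $\bar\pi=n^{-1}\sum\pi_i'$, so that $n^{-1}\sum R(\pi_i')\le R(\bar\pi)$. For fixed $x$ and $a$,

$$\int L(\theta,a)\,(p_\theta\wedge M)(x)\,(\bar\pi-G_n)(d\theta)$$

is the average of $n$ martingale differences bounded by $M(x)$. By the Hoeffding–Azuma bound on the moment generating function, its maximum over the $Q(\delta)$ actions has expectation at most $M(x)\{2n^{-1}\log Q(\delta)\}^{1/2}$. Restricting the pointwise minimum for $G_n$ to those actions raises it by at most $\delta p_{G_n}(x)$. Integration gives

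$$ER^M(\bar\pi)\le ER^M(G_n)+\delta+\Lambda\{2n^{-1}\log Q(\delta)\}^{1/2}.$$

Now use $R^M(G_n)\le R(G_n)$, the definition of $\eta$, and Lemma 2.1. ∎

THEOREM 3.1. *Assume* (A1) *and* (A2).

(a) *The conditions $f_n\to0$, $\gamma_n\to0$ and $\eta(\Lambda)\to0$ are equivalent.*

(b) *The conditions $e_n\to0$, $c_n\to0$ and $s_n\to0$ are equivalent, and each is equivalent to solvability of the sequence problem.*

PROOF. Propositions 3.1–3.3 give (a). They also show that $e_n\to0$ implies $f_n\to0$. Part (b) then follows from Theorem 2.2 and (1.1). ∎

For two classical kinds of loss, the envelope leads to a bound with no exponential term. In the finite case we play against a random half of the past, as in Gilliland and Jung (2006) and Li and Tewari (2018). The use of the Littlewood–Offord inequality on several scales is due to Li and Tewari.

THEOREM 3.2. *Assume* (A1). *Suppose that $\mathcal A$ is finite, or that $\mathcal A=[0,1]$ and $L(\theta,a)=(y(\theta)-a)^2$ with $0\le y\le1$. For $1\le k\le n$, $m\ge1$ and $\Lambda\ge1$,*

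$$s_n\le\eta(\Lambda)+C\Lambda k^{-1/3}+ke_m+2k^2m^2/n, \tag{3.5}$$

*where $C$ depends only on the number of actions in the first case and is absolute in the second. Consequently $s_n$ is bounded by a negative power of $n$, up to a constant factor, if and only if $e_n$ is.*

PROOF. Divide the stages into $k$ consecutive blocks of length $b=\lfloor n/k\rfloor$ and fewer than $k$ final stages. Let $H_t$ be the empirical distribution in block $t$. In the finite case let $\epsilon_1,\dots,\epsilon_k$ be independent and uniform on $\{0,1\}$. For squared error let them all equal 1.

In block $t$ use the rule $\hat d_t$ of Lemma 2.3 for the union of the blocks $u<t$ with $\epsilon_u=1$. Use any fixed rule when this union is empty, and in the final stages.

Fix $M$ with $\mu(M)\le\Lambda$. At a fixed $x$ write $p_t=p_{H_t}$, $K=M+k^{-1}\sum p_t$, and

$$v_t(a)=\int L(\theta,a)p_\theta\,H_t(d\theta),\qquad S_t=\sum_{u\le t}\epsilon_uv_u,\qquad z_t=S_{t-1}-\min_a S_{t-1}(a).$$

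Since $b\ge n/(2k)$, Lemma 2.3 gives

$$E\int\!\!\int z_t(a)\,\hat d_t(x,da)\,\mu(dx)\le ke_m+k^2m^2/n. \tag{3.6}$$

Let $a_t$ minimize $S_{t-1}+v_t$; it does not depend on $\epsilon_t$. We have $\min S_t\ge\min S_{t-1}+\epsilon_tv_t(a_t)$. Summing, taking expectations and dividing by $E\epsilon_1$ gives

$$E\sum_tv_t(a_t)\le\min_a\sum_tv_t(a). \tag{3.7}$$

We claim that there are $\zeta_t\ge0$ such that

$$v_t(a)\wedge M\le v_t(a_t)+z_t(a)+\zeta_t\ \text{ for all }a,\qquad E\sum_t\zeta_t\le Ck^{2/3}K. \tag{3.8}$$

We may suppose $K>0$.

Consider finite $\mathcal A$. For a pair of actions put $\Delta_t=v_t(a)-v_t(a')$. When $a'=a_t$, we have $-\Delta_t\le S_{t-1}(a)-S_{t-1}(a')\le z_t(a)$. So either $\Delta_t\le z_t(a)$, or the middle term has modulus at most $\Delta_t$. We may therefore take $\zeta_t$ to be the sum over all pairs of

$$(|\Delta_t|\wedge M)\Big[\Big|\sum_{u<t}\epsilon_u\Delta_u\Big|\le|\Delta_t|\Big].$$

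Fix a pair, and for each integer $l$ group together the $t$ with $2^{l-1}K<|\Delta_t|\le2^lK$. Since $\sum|\Delta_t|\le kK$, this group has $k_l\le k(1\wedge2^{1-l})$ members.

By Erdős (1945), a sum $\sum\epsilon_u\Delta_u$ having $j$ coefficients of modulus greater than $w$ falls in a given interval of length $4w$ with probability at most $C(j+1)^{-1/2}$. Hence group $l$ contributes at most $CK(2^l\wedge1)k_l^{1/2}$ in expectation. The sum over $l$ is $O(Kk^{1/2})$, which proves (3.8).

For squared error put $A_t=\sum_{u\le t}p_u$ and $\delta=k^{-1/3}$. If $p_t=0$, take $\zeta_t=0$. If $0<p_t\le\delta A_{t-1}$, then $z_t(a)=A_{t-1}(a-a_{t-1})^2$ and $|a_t-a_{t-1}|\le\delta$. Thus

$$v_t(a)-v_t(a_t)\le2p_t|a-a_{t-1}|+2\delta p_t\le z_t(a)+3\delta p_t,$$

and we take $\zeta_t=3\delta p_t$. If $p_t>\delta A_{t-1}$, take

$$\zeta_t=(Mp_t)^{1/2}\le(2M/\delta)^{1/2}p_tA_t^{-1/2}.$$

Gilliland's Lemma 3.1 states that $\sum p_tA_t^{-1/2}\le2A_k^{1/2}$. It follows that $\sum\zeta_t\le6k^{2/3}K$, and (3.8) holds in this case too.

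The integrand of $R^M(H_t,\cdot)$ at action $a$ is at most $v_t(a)\wedge M$. Let $d_i$ be the rule used at stage $i$. Then (3.6)–(3.8), with $k/n$ added for the final stages, give for every $\boldsymbol\theta$

$$n^{-1}\sum_iER^M(\theta_i,d_i)\le R(G_n)+C\Lambda k^{-1/3}+ke_m+2k^2m^2/n.$$

Since $d_i$ depends only on past observations and independent randomization, under any prior $\Pi$ we have

$$ER(\pi_i)\le ER^M(\theta_i,d_i)+\sup_G\{R(G)-R^M(G)\}.$$

Lemma 2.1 and minimization over $M$ prove (3.5).

If $e_n=O(n^{-\alpha})$ with $0<\alpha\le1$, Propositions 3.1 and 3.2 give $\gamma_n=O(n^{-\alpha/2})$ and $\eta(\Lambda)=O(\Lambda^{-\alpha/10})$. With $m\sim n^{1/4}$, $k\sim n^{\alpha/8}$ and $\Lambda=k^{1/6}$, every term of (3.5) decays polynomially. The converse is (1.1). ∎

3.3. *Examples and remarks.* Suppose that $e_n$ decays polynomially and $f_n=O(n^{-1/2})$. Taking $m\sim n^{1/8}$ and $k\sim\log n/(2\log\log n)$ in (1.2) gives

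$$s_n=O\big((\log\log n/\log n)^{1/2}\big). \tag{3.9}$$

For general losses this is nearly best possible.

THEOREM 3.3. *There is a component problem satisfying* (A1) *and* (A2), *with $\Omega$, $\mathfrak X$ and $\mathcal A$ countable, such that for all $n\ge3$*

$$f_n\le2n^{-1/2},\qquad e_n\le c_n\le5(n^{-1}\log2n)^{1/2},\qquad s_n\ge\tfrac14\lceil\log_2n\rceil^{-1/2}.$$

PROOF. For each integer $q\ge2$ put $N=2^q$. Let $\mathcal T_q$ be the set of words of lengths $1,\dots,N$ over an alphabet of $2^{N^2+1}$ letters, the alphabets being disjoint. Let $\mathcal A=\{\infty\}\cup\bigcup_q\mathcal T_q$ be the one-point compactification of their discrete union.

A parameter is a triple $\theta=(q,\xi,r)$, where $\xi\in\mathcal T_q$ has length $N$ and $1\le r\le N$. Let $W_\theta$ be the set of prefixes of $\xi$ of length at least $r$, and $w_\theta$ the shortest of them. Put

$$L(\theta,a)=1-u_\theta(a),\qquad u_\theta(a)=q^{-1/2}[a\in W_\theta].$$

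Since $\sup_\theta u_\theta(a)\to0$ as $a\to\infty$, (A2) holds.

With probability $\frac12$ the observation is a blank. Otherwise it displays $w_\theta$ together with signs $(Z(a),\ a\in\mathcal T_q)$. These equal 1 on $W_\theta$ and are independent and symmetric elsewhere. Set $Z(a)=0$ outside $\mathcal T_q$.

A displayed word is an optimal action at its own stage. Writing $u_G=\int u_\theta\,G(d\theta)$, we therefore have

$$R(G)=1-\tfrac12\int q^{-1/2}\,dG-\tfrac12\max_au_G(a). \tag{3.10}$$

*The repeated game.* Under a prior $\Pi$ put $Y=\sum_1^n(u_{\theta_i}-u_{\pi_i'})$. Lemma 2.1, concavity and (3.10) give

$$f_n\le(2n)^{-1}\sup_\Pi E\max_a|Y(a)|.$$

Let $\|\cdot\|_q$ denote the $\ell_q$ norm of the restriction to $\mathcal T_q$. For $q\ge2$ one has

$$\|v+w\|_q^2\le\|v\|_q^2+\langle h(v),w\rangle+(q-1)\|w\|_q^2,$$

where $h$ is the gradient of $\|\cdot\|_q^2$ (Dümbgen, van de Geer, Veraar and Wellner (2010)). Apply this to the successive martingale increments of $Y$. Together with Jensen's inequality it gives

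$$E\|Y\|_q^2\le4(q-1)\sum_iE\|u_{\theta_i}\|_q^2.$$

Now $\|u_\theta\|_q^2\le q^{-1}N^{2/q}=4/q$ when $q$ is the first coordinate of $\theta$, and it is zero otherwise. Hence $E\max_a Y(a)^2\le\sum_qE\|Y\|_q^2\le16n$, and $f_n\le2n^{-1/2}$.

*The set problem.* At a stage that is not blank, choose the displayed word. At the blank stages choose a word $\hat a$ which, among all displayed words, maximizes

$$V(a)=\sum_{i\text{ not blank}}q_i^{-1/2}Z_i(a).$$

If no word is displayed, take $\hat a=\infty$. Put $U=\sum_1^nu_{\theta_i}$ and $V'=\sum_{i\text{ blank}}u_{\theta_i}$. By (3.10),

$$nD_n=\tfrac12\max U-EV'(\hat a).$$

For fixed $a$, both $V(a)$ and $V'(a)$ are sums of $n$ independent terms in $[-1,1]$, and both have mean $U(a)/2$. For each of them, the largest absolute deviation over the nonrandom set $\{w_{\theta_1},\dots,w_{\theta_n},\infty\}$ has expectation at most $(2n\log2n)^{1/2}$.

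Let $a^*$ maximize $U$, and list the stages with $a^*\in W_{\theta_i}$ in decreasing order of $r_i$. Let $I$ be the number of blanks at the head of this list, so that $EI\le1$. The first displayed word in the list is a prefix of $a^*$, and it belongs to $W_{\theta_i}$ for its own and every later entry. Its value of $U$ is thus at least $U(a^*)-I$. If the entire list is blank, every action satisfies this bound.

Comparing this action with $\hat a$ uses the deviation of $V$ twice and that of $V'$ once. We obtain

$$nD_n\le\tfrac12+3(2n\log2n)^{1/2}\le5(n\log2n)^{1/2}.$$

*The sequence problem.* Take $q=\lceil\log_2n\rceil$, draw $\xi$ uniformly, and put $\theta_i=(q,\xi,i)$. The action $\xi$ is optimal at every stage. When $X_i$ is blank, an action belongs to $W_{\theta_i}$ only if it gives the $i$th letter of $\xi$ correctly.

If all the signs in the past observations were pure noise, that letter would be independent of the past. The chance of success would then be at most $2^{-N^2-1}$. Given $\xi$, the true law of the past has density at most $2^{N(i-1)}\le2^{N^2}$ with respect to this noise law. The true chance of success, given a blank, is therefore at most $\frac12$. Each stage thus contributes expected regret at least $\frac14q^{-1/2}$. ∎

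EXAMPLE 3.1. Neither condition in Theorem 2.2(c) can be omitted. Replace $q^{-1/2}$ by 1 in the preceding construction. Then (A1) holds and the bound on $c_n$ is unchanged, but $s_n\ge\frac14$. This also shows that Theorem 3.1(b) fails without (A2). In the other direction, take two states with the same distribution and zero-one loss. Then $f_n\to0$ by Proposition 3.3, while $e_n=\frac12$.

EXAMPLE 3.2. Let $p_\theta(x)=\theta^xh(\theta)g(x)$, $x=0,1,\dots$, with $g>0$. Let $\Omega$ be any bounded set of parameters, $\beta=\sup\Omega>0$, and $\mathcal A=[0,\beta]$, with loss proportional to squared error. The Bayes rule is $\psi(x)=c(x)p_G(x+1)/p_G(x)$, where $c(x)=g(x)/g(x+1)$.

For $x\le K$, form $\hat\psi$ by substituting empirical frequencies $\hat p$ and truncating at $\beta$, with $0/0=0$. Then

$$p_G(x)|\hat\psi(x)-\psi(x)|\le c(x)|\hat p(x+1)-p_G(x+1)|+2\beta|\hat p(x)-p_G(x)|,$$

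so the regret from these $x$ tends to zero uniformly in $G$. For $x>K$ estimate $\theta$ by $\beta$. This costs at most $\sup_\theta(\beta-\theta)^2P_\theta(X>K)$, which tends to zero as $K\to\infty$ by the monotone likelihood ratio property.

Thus $e_n\to0$, and Theorems 3.1 and 2.2 supply a sequential procedure with $\sup_{\boldsymbol\theta}D_n\to0$. No calculation with varying parameters is needed. The example includes $\Omega=[0,\beta]$, for which Gilliland's Theorem 3.3 gives convergence for each $\boldsymbol\theta$ separately. It also includes the geometric family on all of $[0,1)$, whose envelope is not integrable.

Our results bound $D_n$ from above, for bounded losses and parameter sequences fixed in advance. They use the minimax theorem and so do not provide an efficient algorithm. In particular families, direct methods give much better exponents than (3.5). We have not determined whether the factor $\log\log n$ in (3.9) is necessary.
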